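# The Price of Myopia in Game-Theoretic Taxi Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—The H-TD² algorithm of Rivière and Chung steers a fleet toward a desired distribution by solving, at each timestep, a potential game in which every taxi moves by at most one cell. We ask how long this takes, compared with the number of steps $W$ needed by a planner with unlimited lookahead. For every positive target, we show that the largest surplus after $t$ steps decays as a power of $W/t$, independently of the size of the map. For a dense fleet and a uniform target on an $L\times L$ map, the relative error in every cell is $O(W/t)$, and the target is reached exactly in $O(\sqrt{WL})$ steps. A polynomial loss is unavoidable: there are fleets with $W=O(1)$ for which the game needs $L^{\Omega(1)}$ steps. The game even drives these fleets to states from which the planner itself needs $L^{\Omega(1)}$ steps. The upper bounds rest on Plünnecke's inequality, and the lower bound on a multiscale ratchet patterned on nontransitive dice.

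## I. Introduction

A dispatch system must decide where its idle taxis should be and how to get them there. H-TD² [1] makes the first decision by converting learned $Q$-values into a desired distribution $\Omega^*$. It makes the second with a game. Each taxi stays or moves to an adjacent cell, and the fleet maximizes the potential $\Phi=-\sum_s(\Omega^*(s)-\Omega(s))^2$, where $\Omega$ is the distribution after the move.

The guarantee in [1] concerns the $Q$-values. It leaves open whether repeating a one-step game brings the fleet to $\Omega^*$ in reasonable time. The natural benchmark is the time $W$ needed by an optimal planner with the same actions. One might expect the game to need $O(W)$ steps, at least for a uniform target on a map without obstacles. We show that this is false, and we bound how false it can be.

Our contributions are the following.

- We bound the error of the repeated game in terms of $W/t$, with no dependence on the map size (Theorems 1 and 2). For a uniform target, the game finishes within a constant times the geometric mean of $W$ and the diameter of the map.
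- We construct fleets that a planner balances in a bounded number of steps and the game balances only after polynomially many (Theorem 3). The construction also gives a polynomial separation between one-shot and iterated total variation denoising.

Thus the worst-case price of myopia for a uniform target is polynomial in $L$. We do not determine its exponent, which we place in $(0,1/2]$.

Sec. II reviews earlier work and Sec. III states the problem. Sec. IV describes one step of the game. Sec. V proves the upper bounds and Sec. VI the lower bound, with one approximation lemma deferred to the Appendix.

## II. Related Work

Receding horizon dispatch [3] optimizes over several steps, and [1] compares its method with a controller of this kind in simulation. Probabilistic swarm guidance [4] and density-driven control [5] prove asymptotic convergence to a target density. Iterative load balancing reaches constant discrepancy within the spectral mixing bound [6], which has order $L^2$ on a grid, up to logarithms. Those balancing protocols communicate far less per step than the game does, so their rates are not directly comparable with ours. We know of no earlier bound comparing the repeated game with the optimal time for the same initial fleet.

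The closest mathematical work concerns total variation (TV). Near a uniform fleet, a step of the game behaves like a step of TV denoising. Its formal continuum analogue is diffusion in transparent media [7]. In one dimension, the TV flow agrees with one-shot denoising [8]. In two dimensions the flow can create new jumps [9]. Kirisits, Scherzer and Setterqvist [10] show that on graphs the two methods can differ, and that the flow never finishes first. General bounds on the extinction time appear in [11]. To our knowledge, no unbounded gap between iterated and one-shot denoising was known on the planar grid.

Parts (a) and (b) of Lemma 2 are a form of Petridis's proof [13] of Plünnecke's inequality [12]. Lemma 1(c) is a standard proximity argument, as in [14]. The pattern in Lemma 4 borrows the principle of nontransitive dice [15].

## III. Problem Description

*Notation:* The map is $\{1,\dots,L\}^2$ with $L\ge2$. The set $N(s)$ consists of cell $s$ and its adjacent cells, and $N^rA$ is the set of cells within $r$ steps of $A$. We write $x(A)=\sum_{s\in A}x(s)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

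*Problem Statement:* A *fleet* is a nonnegative function $x$ on the map. A *plan* distributes the mass of each cell $s$ over $N(s)$. Plans can be reversed. If $x$ can be moved to $y$ in $r$ steps, then

$$x(A)\le y(N^rA)\quad\text{and}\quad y(A)\le x(N^rA)\qquad\text{for all }A.\tag{1}$$

The *target* $d>0$ is the desired distribution, scaled to the size of the fleet. To isolate the effect of myopia, we assume that $d$ is fixed and common to all taxis, that all taxis are free, and that each game is solved exactly. Exact solution is the zero-temperature limit of the binary log-linear learning used in [1]; see [2].

Let $Gx$ be the unique minimizer of $\sum_s(y(s)-d(s))^2$ among fleets $y$ reachable from $x$ in one step. This makes sense for $x$ of any total mass. We consider two kinds of runs.

- In a *divisible run*, $x_{t+1}=Gx_t$.
- In an *integer run*, $x_0$ and $d$ are integer-valued, and $x_{t+1}$ is any minimizer over plans that move whole taxis.

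Let $W(x)$ be the least number of steps in which $x$ can be moved to $d$. For integer data, splitting taxis does not lower $W(x)$, by integrality of the transportation problem. Write $W=W(x_0)$ and assume $W\geq1$. Then $W\le2L$. Undoing the run and then following the planner gives

$$W(Gx_t)\le W+t+1.\tag{2}$$

The *settling time* $T$ is the first $t$ with $x_t=d$. We compare $T$ with $W$.

## IV. One Step of the Game

### A. Comparison and Rounding

Mass moved from $s$ *complies* with a function $z$ if its destination minimizes $z-d$ over $N(s)$.

**Lemma 1.**

(a) *A plan moves $x$ to $Gx$ if and only if all mass complies with the resulting fleet. If $x\le x'$, then $Gx\le Gx'$.*

(b) *Suppose a plan moves $x$ to $y$ and all but mass $\mu$ complies with $z$. Then, for every fleet $x'$,*
$$\|z-Gx'\|_1\le\|x-x'\|_1+\|y-z\|_1+2\mu .$$

(c) *In an integer run, $|x_{t+1}-Gx_t|<1$ in every cell.*

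*Proof:* An optimal plan complies with its result, since otherwise redirecting a little mass would lower the objective.

For (b), put $y'=Gx'$ and
$$A=\{z>y'\},\qquad B=\Big\{s:\min_{N(s)}(z-d)>\min_{N(s)}(y'-d)\Big\}.$$
Mass that complies with $z$ and ends in $A$ starts in $B$, so $y(A)\le x(B)+\mu$. Mass that complies with $y'$ and starts in $B$ ends in $A$, so $y'(A)\ge x'(B)$. Hence
$$\sum(z-y')_+\le\sum(z-y)_++\sum(x-x')_++\mu .$$
The identity $\|f\|_1=2\sum f_+-\sum f$ gives (b). Taking $z=y$ and $\mu=0$ gives the rest of (a).

For (c), put $\hat y=x_{t+1}$ and $y=Gx_t$, and decompose the difference of the two plans into alternating paths and cycles. Each path joins a cell $s$ with $\hat y(s)>y(s)$ to a cell $s'$ with $\hat y(s')<y(s')$. Every cell where $\hat y\neq y$ is an end of some path.

Along the path, the integer plan can shift one taxi from $s$ to $s'$, and the divisible plan can shift positive mass from $s'$ to $s$. Optimality gives
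$$(\hat y-d)(s)\le(\hat y-d)(s')+1,\qquad (y-d)(s')\le(y-d)(s).$$
Therefore $(\hat y-y)(s)+(y-\hat y)(s')\le1$, and both terms are positive. ∎

### B. Plateaus and Their Expansion

Reflecting the map in its walls produces the torus $\mathbb Z_{2L}^2$, of diameter $2L$. The folding map sends neighborhoods onto neighborhoods, and plans lift to reflected plans. By Lemma 1(a), $G$ commutes with lifting. In this subsection and in Sec. V we therefore work on the torus, where translations are available.

Call a nonempty set $X$ *$\kappa$-thick* if
$$|A|\le\kappa\,|X\cap NA|\qquad\text{for all }A\subseteq NX .$$

**Lemma 2.**

(a) *A nonempty set $B$ with $|NB|\le\kappa|B|$ contains a $\kappa$-thick set.*

(b) *If $X$ is $\kappa$-thick, so is $NX$. Consequently $|N^rX|\le\kappa^r|X|$.*

(c) *Suppose $d$ is constant and $X$ is $\kappa$-thick. If $x\ge\beta$ on $X$, then $Gx\ge\beta/\kappa$ on $NX$.*

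*Proof:* (a) Choose a nonempty $X\subseteq B$ minimizing $\kappa_0=|NX|/|X|$. Given $A\subseteq NX$, put $X'=X\setminus NA$. Then $NX'\subseteq NX\setminus A$, so
$$|A|\le|NX|-|NX'|\le\kappa_0(|X|-|X'|)\le\kappa|X\cap NA|.$$

(b) Let $X_1,X_2$ be $\kappa$-thick and $A\subseteq N(X_1\cup X_2)$. Put $A_1=A\cap NX_1$ and $A_2=A\setminus A_1$. The sets $X_1\cap NA_1$ and $X_2\cap NA_2$ are disjoint, so adding their inequalities shows that $X_1\cup X_2$ is $\kappa$-thick. Now $NX$ is a union of translates of $X$. Finally, the choice $A=NX$ gives $|NX|\le\kappa|X|$, which we iterate.

(c) Let $A=\{s\in NX:Gx(s)<\beta/\kappa\}$. By compliance, all mass in $X\cap NA$ moves into $A$. Thus $Gx(A)\ge\beta|A|/\kappa$, which forces $A=\emptyset$. ∎

The *top* and *bottom plateaus* of $y$ are the sets where $y-d$ is largest and smallest. Put $d_-=\min d$ and $d_+=\max d$. The next lemma says that a step making little progress must have a thick plateau.

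**Lemma 3.** *Let $y=Gx$. Assume that $x$ has the same mass as $d$, or that $d$ is constant and $x\ne0$.*

(a) *Put $\lambda=\max(x-d)$ and $\lambda'=\max(y-d)$. The top plateau of $y$ contains a $\kappa$-thick set with $\kappa=(d_-+\lambda)/(d_-+\lambda')$.*

(b) *If $d$ is constant and $\min x>0$, the bottom plateau of $y$ contains a $\kappa$-thick set with $\kappa=\min y/\min x$.*

*In both cases $\kappa\ge1$.*

*Proof:* (a) Let $A$ be the top plateau and $B=\{s:N(s)\subseteq A\}$. Only mass from $B$ can end in $A$, so
$$d(A)+\lambda'|A|\le d(B)+\lambda|B|.$$
Since $B\subseteq A$, this gives $(d_-+\lambda')|A|\le(d_-+\lambda)|B|$. The left side is positive, so $B\ne\emptyset$ and $|NB|\le|A|\le\kappa|B|$.

(b) Let $A$ be the bottom plateau. All mass in $NA$ moves into $A$, so $|NA|\min x\le|A|\min y$.

In both cases, apply Lemma 2(a). ∎

## V. Convergence Analysis

Put $\eta=0$ for a divisible run and $\eta=1/d_-$ for an integer run.

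### A. Arbitrary Targets

Measure the largest surplus by
$$a_t=\log\big(1+\max(x_t-d)/d_-\big),$$
and put $\theta=d_-/d_+$.

**Theorem 1.** *Every run satisfies $a_0\le\log(5W^2/\theta)$ and*
$$a_t\le a_0\left(\frac{W+1}{W+1+t}\right)^{\theta}+\eta t .$$

*Proof:* By (1), $x_0\le5W^2d_+$, which bounds $a_0$.

Let $y=Gx_t$, $\lambda'=\max(y-d)$, $a'=\log(1+\lambda'/d_-)$ and $r=W+t+1$. By Lemma 3, the top plateau contains a $\kappa$-thick set $X$ with $\log\kappa=a_t-a'$. The planner can remove the surplus of $X$ in $r$ steps, so $X$ must expand. Precisely, (1), (2) and Lemma 2(b) give
$$\lambda'|X|\le d(N^rX\setminus X)\le d_+(\kappa^r-1)|X|.$$
Hence $\kappa^r\ge1+\theta\lambda'/d_-\ge e^{\theta a'}$, and
$$a'\le\frac{a_t}{1+\theta/r}\le a_t\Big(\frac r{r+1}\Big)^\theta.\tag{3}$$
Lemma 1(c) gives $a_{t+1}\le a'+\eta$. The product of the factors in (3) telescopes. ∎

**Remark 1.** The exponent must depend on $\theta$. Give one "stadium" cell target $L^2$ and one taxi. Give every other cell target $1$ and two taxis. By Lemma 3 the largest surplus never increases, so the stadium gains at most eight taxis per step. Thus $a_t\ge\log(3/2)$ for $t\le(L^2-1)/16$, although $a_0=\log2$ and $W\le2L$.

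### B. Uniform Targets

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\equiv\rho$, and consider a divisible run or an integer run with $\rho\ge CL$. Then*
$$\max_s\Big|\log\frac{x_t(s)}{\rho}\Big|\le\frac{CW}{t}\quad\text{for }t\ge6W,\qquad\text{and}\qquad T\le C\sqrt{WL}.$$

*Proof:* We first bound the density above and below, then prove the decay, and finally show exact settling.

Divide by $\rho$, so that $d\equiv1$ and rounding changes a cell by at most $\eta$. We may assume that $\eta L$, and hence $\eta W$, is below any fixed absolute constant. Let $M_t,m_t$ be the maximum and minimum of $x_t$, and $M',m'$ those of $Gx_t$. By Lemmas 1(c) and 3, $M_t$ never increases and $m_t$ never decreases.

*Step 1: $M_W\le C$.* Let $t<W$. Take a $\kappa$-thick set $X$ in the top plateau, with $\kappa=M_t/M'$. For $1\le r\le W$, a ball of radius $2W$ is covered by $C_0(W/r)^2$ balls of radius $r$, where $C_0$ is absolute. By (1), (2) and Lemma 2(b),
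$$M'\le\frac{|N^{2W}X|}{|X|}\le C_0(W/r)^2\kappa^r .$$
If $M'<eC_0$, we are done. Otherwise take $r=\lceil W\sqrt{eC_0/M'}\rceil$, which gives $\kappa^r\ge e$. Since $M'\le5W^2$, we have $r\le CW/\sqrt{M'}$. Therefore
$$M'^{-1/2}-M_t^{-1/2}=M'^{-1/2}(1-\kappa^{-1/2})\ge\frac{M'^{-1/2}}{4r}\ge\frac cW .$$
Rounding loses at most $\eta$. Summing over $t<W$ proves the claim.

*Step 2: $m_{6W}\ge c$.* Fix a cell $s$. Let $z_0$ be the restriction of $x_0$ to $N^{2W}\{s\}$, and put $z_{t+1}=(Gz_t-\eta)_+$. Lemma 1 gives $z_t\le x_t$.

By (1), the mass of $z_0$ is at least $|N^W\{s\}|\ge cW^2$. Until time $2W$, the support stays in $N^{4W}\{s\}$, and at most $C\eta W^3$ mass is lost. Together with Step 1, this yields
$$c\le\max z_t\le C\qquad(W\le t\le2W).$$
Some $t\in[W,2W)$ therefore has $\max z_t/\max Gz_t\le\kappa:=e^{C/W}$. By Lemma 3, there is a $\kappa$-thick set $X\subseteq N^{4W}\{s\}$ on which $x_{t+1}\ge c$. Repeated use of Lemma 2(b) and (c) gives
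$$x_{t+1+j}\ge c\kappa^{-j}-j\eta\quad\text{on }N^jX .$$
Take $j=6W-t-1\in[4W,5W)$. Then $s\in N^jX$, which proves the claim.

*Step 3: Decay.* Put $\Lambda_t=\max(\log M_t,-\log m_t)$, so that $\Lambda_t\le C$ for $t\ge6W$. Let $r=W+t+1$. Inequality (3) gives $\log M'\le\log M_t/(1+1/r)$.

Take a $\kappa$-thick set $X$ in the bottom plateau, with $\kappa=m'/m_t$. By (1) and (2),
$$|X|\le Gx_t(N^rX)\le m'|X|+M'(\kappa^r-1)|X| .$$
It follows that
$$r\log\kappa\ge\log\Big(1+\frac{1-m'}{M'}\Big)\ge\frac{1-m'}{M'+1-m'}\ge e^{-3\Lambda_t}\log\frac1{m'} .$$
The last step uses $1-m'\ge e^{-\Lambda_t}\log(1/m')$ and $M'+1-m'\le e^{2\Lambda_t}$. Combining the two plateaus,
$$\Lambda_{t+1}\le\frac{\Lambda_t}{1+e^{-3\Lambda_t}/r}+C\eta.\tag{4}$$

Put $t_1=\lceil9\sqrt{WL}\rceil\in[6W,14L]$. Since $\Lambda_t\le C$, iterating (4) first gives $\Lambda_t\le C(W/t)^c+C\eta t$. Hence $\sum_{t=6W}^{t_1}\Lambda_t/t\le C$. Now use
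$$1+e^{-3\Lambda_t}/r\ge(1+1/r)\,e^{-3\Lambda_t/r}$$
and iterate (4) again. This gives
$$\Lambda_t\le CW/t+C\eta t\le CW/t\qquad(6W\le t\le t_1).$$

*Step 4: Settling.* Let $t\geq t_1$. If $Gx_t\ne d$, its two plateaus are disjoint, so one contains at most half of the torus. For its thick subset $X$, the set $N^{2L}X$ is the whole torus. Thus $\kappa^{2L}\ge2$.

Consequently $\log(M_t/m_t)$ falls by at least
$$\frac{\log2}{2L}-C\eta\ge\frac1{4L}.$$
Its value at $t_1$ is at most $C\sqrt{W/L}$, so this can happen at most $C\sqrt{WL}$ times. Once $Gx_t=d$, Lemma 1(c) gives $x_{t+1}=d$. This bounds $T$. Monotonicity of $\Lambda_t$ extends the error bound to $t>t_1$. ∎

## VI. Worst-Case Fleets

**Theorem 3.** *There are absolute constants $K,p,c>0$ with the following property. Let $g\ge K$, $L\ge g^p$ and $d\equiv\rho$. For integer runs, assume also that $\rho\ge g^p$. Then there is a fleet with $W(x_0)\le K$ such that every run from it satisfies*
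$$W(x_t)\ge cg\qquad\text{and}\qquad\|x_t-d\|_1\ge g^{-p}\|d\|_1$$
*at some time $t\in[cg,4g]$. In particular, taking $g=L^{1/p}$ gives $T\ge cL^{1/p}$.*

We construct the trajectory backward in time in a linearized model, and then transfer it to the taxi game.

### A. Linearized Dynamics

A *state* is a real function on the sites of $\mathbb Z^2$. A *flow* is an antisymmetric function on pairs of adjacent sites. Its divergence is the net outflow, and $\|\cdot\|$ denotes the maximum norm. All states and flows below have a common even period.

A flow $J$ is *downhill* for $w$ if $\|J\|\le1$ and $J(s,s')=1$ whenever $w(s)>w(s')$. A *history* is a sequence $w_0,\dots,w_q$ such that
$$w_{j+1}=w_j+\operatorname{div}J_j,\qquad J_j\text{ downhill for }w_j .$$
Physical time runs from $w_q$ to $w_0$. A bound $w=\operatorname{div}P$ with $\|P\|\le g$ plays the role of $W\le g$.

Suppose a constant flux is prescribed through each side of a rectangle. *Linear interpolation* along rows and columns extends it inside, with constant divergence and no increase in norm.

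To *refine* by $K$, replace each site by a $K\times K$ block, divide states by $K$, and extend flows by linear interpolation. Refinement preserves histories and relations $w=\operatorname{div}P$.

### B. The Ratchet

**Lemma 4.** *There is an absolute integer $K$ with the following property. Suppose $w=\operatorname{div}P$, $\|P\|\le g$ and $g\ge K$. Then the refinement of $w$ by $K$ begins a history of length $\tau=\lfloor g/600\rfloor$ whose last state is $\operatorname{div}F$, where*
$$\|F\|\le(1-1/2000)\,g .$$

*Proof:* We line every block with a pattern that pumps mass against $P$, and then show that the pattern itself is cheap to remove. Take $K=3k+16$ with $k$ large. Implied constants do not depend on $K$ or $g$. The refined state $w_0$ satisfies $\|w_0\|\le4g/K$.

*Step 1: Tiles.* Divide each block into a central $3k\times3k$ *core*, four $8\times8$ *corners*, and four *bars* of length $3k$ and depth $8$. Cores and corners are tiles with label $0$.

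Color the blocks as a checkerboard. Orient each side counterclockwise around its black block, and hence clockwise around its white block. At each side, call the block from which $P$ flows the *sender* and the other the *receiver*. If $P=0$ there, choose the black block as sender.

Following the orientation, cut the two bars at that side into tiles of full depth:

- The sender's bar alternates between width $2$ with label $1$ and width $1$ with label $-2$.
- The receiver's bar alternates between width $1$ with label $2$ and width $2$ with label $-1$.

The labels in one period are as follows.

| | position 1 | position 2 | position 3 |
|---|---|---|---|
| sender's core | 0 | 0 | 0 |
| sender's bar | 1 | 1 | −2 |
| receiver's bar | 2 | −1 | −1 |
| receiver's core | 0 | 0 | 0 |

Each row exceeds the preceding row in two of the three positions, although the first and last rows are equal.

*Step 2: Flows.* Suppose $w_j$ is constant on tiles. On edges between tiles of the same block, let $J_j$ send one unit from the higher label to the lower. On edges between blocks, put $J_j(s,s')=\operatorname{sign}(w_j(s)-w_j(s'))$.

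We extend $J_j$ inside each tile with norm at most $1$ and constant divergence. Call this divergence the tile's *gain*.

In a corner, use linear interpolation. The gain has absolute value at most $4/8=1/2$.

In a bar tile, the flux parallel to the bar points outward on both sides if the label is positive, and inward if it is negative. Averaged over the tile, its contribution to the divergence is exactly the label. Along each line of eight sites crossing the bar, interpolate linearly between the two end fluxes. This contributes some $\xi\in[-1/4,1/4]$. If the tile has two such lines, also send $(\xi_2-\xi_1)/2$ from the first to the second at every depth. The divergence is now constant, and the gain is within $1/4$ of the label.

In a core, the outward flux along an oriented side repeats $(-1,-1,1)$ for a sender and $(-1,1,1)$ for a receiver. The means are $-1/3$ and $1/3$. Extend these means by linear interpolation, obtaining a flow of norm at most $1/3$.

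Now go around the core in the direction of its sides. The running sum $\Psi$ of the outward flux minus its mean takes only the values $0,-2/3,-4/3$. From each boundary site to the next, send an additional $-\Psi-2/3$, where $\Psi$ includes the outward edges of the current site. This cancels the remaining divergence and has norm at most $2/3$. The total norm is therefore at most $1$, and the gain has absolute value at most $4/(9k)\le1/2$.

Thus $w_{j+1}$ is again constant on tiles. Adjacent tiles in one block start at equal values, and the one with the higher label always gains more. Hence every $J_j$ is downhill for $w_j$, and we have a history.

*Step 3: Pumping.* Two bar sites facing each other across a block boundary initially differ by at most $8g/K$. Their labels differ by at least $1$, so their difference moves in the direction of the labels by at least $1/2$ per step.

For $j>16g/K$, the flux between them therefore follows the table. All three interfaces in the table then carry net flux $-1$ per period from sender to receiver.

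The state is exactly periodic along each bar, and the fluxes at the two ends of a period cancel. After this transient, the sum of $w_j$ over a period stays constant. Consequently,
$$\|w_\tau\|\le4\tau,\qquad w_\tau(\text{one period of a bar})=O(g/K).\tag{5}$$

On each side of a block, let $P'$ be $P$ plus the average of $\sum_{j<\tau}J_j$ over its $K$ edges. The sum of $w_\tau$ over a block is $K\operatorname{div}P'$. From sender to receiver,
$$P'=P-\tau/3+O(g/K),$$
where the error accounts for the transient and the corners. In this direction $0\le P\le g$, so
$$\|P'\|\le g-\tau/3+O(g/K).\tag{6}$$

*Step 4: A cheaper flow.* We write $w_\tau=\operatorname{div}(F_1+F_2+F_3)$.

The flow $F_1$ uses horizontal edges in rows that meet cores, and vertical edges in columns that meet cores. It carries $\frac{K}{3k}P'$ straight through the bars from core to core, and is linearly interpolated inside each core. Its divergence vanishes outside cores, is constant on each core, and has the same block sums as $w_\tau$. It also satisfies the bound (6).

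The flow $F_2$ uses the following segments in each block: the sixteen rows that miss the core, and the sixteen columns of length $3k$ that form the two vertical bars. Along each segment, let $F_2$ have divergence $w_\tau$ minus its mean on that segment, with no flux through the ends.

Apart from at most sixteen corner entries, the values on a segment have period three. After subtracting the period mean, their partial sums are at most $18\cdot8\tau$ in absolute value. Using the segment mean instead at most doubles this bound. Thus $\|F_2\|\le288\tau\le g/2$. By (5), each segment mean is $O(g/K)$. The flows $F_1$ and $F_2$ use disjoint sets of edges.

The residual $R=w_\tau-\operatorname{div}(F_1+F_2)$ sums to zero on each block. It is $O(g/K)$ at the $O(K)$ sites outside the core. It is constant on the core, and hence $O(g/K^2)$ there. Its Euclidean norm on a block is therefore $\|R\|_2=O(g/\sqrt K)$.

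The grid isoperimetric inequality [16] implies that a subset $A$ of a square block has at least $\sqrt{\min(|A|,|A^c|)}$ edges to its complement in the block. By Cauchy–Schwarz, $|R(A)|$ is at most $\|R\|_2$ times this number of edges. Max-flow min-cut now gives a flow $F_3$ inside each block with divergence $R$ and norm $O(g/\sqrt K)$.

Altogether,
$$\|F_1+F_2+F_3\|\le g-\tau/3+O(g/\sqrt K).$$
Since $\tau/3\ge g/1800-1/3$ and $g\ge K$, a sufficiently large $K$ proves the lemma. ∎

**Proposition 1.** *For every $g\ge K$, there are an integer $n\le g^C$ and a history $w_0,\dots,w_q$ of period $2n$ such that:*

- *$g/700\le q\le4g$;*
- *$w_0=\pm4g/n$ on a checkerboard of $n\times n$ squares;*
- *$w_q=\operatorname{div}P$ with $\|P\|\le K$.*

*Proof:* Start from the checkerboard with values $\pm4g$, which is the divergence of a flow of norm $g$. Apply Lemma 4 with the bounds $(1-1/2000)^ig$ for as long as they are at least $K$. At each application, refine the existing history and append the new one.

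There are $O(\log g)$ applications, so the total refinement $n$ is at most $g^C$. The first application contributes at least $g/700$ steps. The total is at most $2000g/600<4g$. ∎

**Remark 2.** In a history, $w_j$ is the anisotropic TV denoising of $w_{j+1}$ with unit weight. A single denoising step with weight $K$ sends any $\operatorname{div}P$ with $\|P\|\le K$ to zero [10, Lemma 2.1 and Proposition 3.1]. Proposition 1 therefore gives a periodic $2n\times2n$ image that one step of constant weight erases, but that survives $n^{\Omega(1)}$ steps of unit weight.

### C. Transfer to the Taxi Game

Normalize $d\equiv1$, and give cell $(s_1,s_2)$ the coordinates
$$(u,v)=(s_1+s_2,\;s_1-s_2).$$
The four nontrivial actions become $(\pm1,\pm1)$. Divide the $(u,v)$-plane into $\ell\times\ell$ *districts* indexed by $\mathbb Z^2$. For a state $w$, let $\langle w\rangle$ be the fleet with value $1+w(i)/\ell$ in district $i$.

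**Lemma 5.** *Let $4\le H\le\ell\le L$ and put $\delta=C(H/\ell^2+1/L)$. Every flow with $\|J\|\le1$ determines a plan $\Pi_J$, which splits the mass of each cell in fixed proportions and has the following properties. If $w'=w-\operatorname{div}J$ and $\|w\|,\|w'\|\le H$, then*
$$\|\Pi_J\langle w\rangle-\langle w'\rangle\|_1\le\delta L^2 .$$
*If $J$ is also downhill for $w'$, all but mass $\delta L^2$ complies with $\langle w'\rangle$.*

The proof is in the Appendix.

*Proof of Theorem 3:* Take the history from Proposition 1. Its states are bounded by $H=20g$. For a large absolute constant $C_1$, put $\ell=\lceil C_1gn\rceil$. Choose $p$ so that $g^p\ge C_1n\ell$.

*Step 1: The initial fleet.* Apply $\Pi_{-P/K}$ to $d=\langle0\rangle$ a total of $K$ times, and call the result $x_0$. Reversing these moves shows that $W(x_0)\le K$. The plan is a linear $\ell_1$-contraction, so Lemma 5 gives
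$$\|x_0-\langle w_q\rangle\|_1\le K\delta L^2 .$$
For an integer fleet, round the distribution of each cell's $\rho$ taxis among its $O(K^2)$ destinations, preserving the total. This keeps $W(x_0)\le K$ and adds an error $CL^2/\rho$.

*Step 2: Following the history.* Apply Lemma 1(b) with $x=\langle w_{j+1}\rangle$, $z=\langle w_j\rangle$ and the plan $\Pi_{J_j}$. By Lemma 5, the distance between the run and the reversed history grows by at most $3\delta L^2$ per step. Rounding adds at most $L^2/\rho$ per step.

Put $h=4g/(n\ell)$. Omitting $1/\rho$ for divisible runs, we obtain
$$\|x_q-\langle w_0\rangle\|_1\le Cg\Big(\frac g{\ell^2}+\frac1L+\frac1\rho\Big)L^2\le\frac{hL^2}{10},\tag{7}$$
provided $C_1$ is large enough.

*Step 3: Distance from the target.* The fleet $\langle w_0\rangle$ equals $1\pm h$ on alternating squares of side $n\ell$ in the $(u,v)$-plane. Hence $\|x_q-d\|_1\ge0.9hL^2\ge g^{-p}L^2$.

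The positive squares lying entirely inside the map cover at least a quarter of it. By (7), one such square $D$ has surplus
$$(x_q-d)(D)\ge h|D|/2\ge cgn\ell .$$
With $r=W(x_q)$, inequality (1) gives
$$cgn\ell\le|N^rD\setminus D|\le Cr(n\ell+r).$$
Since $n\ell\ge g$, we conclude that $r\ge cg$. ∎

**Remark 3.** The constants $K$ and $p$ produced by this proof are very large. Theorem 3 excludes a constant competitive ratio, and also any exponential decay rate depending only on $W$. It does not predict a slowdown on the maps of at most 200 cells used in [1].

## VII. Conclusion

The repeated dispatch game removes surplus at a rate controlled by the planner's time $W$, regardless of the size of the map. Exact settling behaves differently. For a dense fleet and a uniform target, the worst settling time among fleets with $W\le K$ lies between $cL^{1/p}$ and $C\sqrt L$. A bounded amount of lookahead can therefore save a polynomial number of steps. The exact exponent remains open, as does the settling time when there are only a few taxis per cell.

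## Appendix: Proof of Lemma 5

In each district, let $V_1$ be the affine function of $u$ that interpolates the flux $J$, in the direction of increasing $u$, through the two sides on which $u$ is constant. Define $V_2$ in the same way using $v$. Their slopes are $\alpha_1/\ell$ and $\alpha_2/\ell$, where $|\alpha_i|\le2$ and $\alpha_1+\alpha_2=\operatorname{div}J$.

The plan $\Pi_J$ sends the fraction
$$\tfrac14(1+\epsilon_1V_1)(1+\epsilon_2V_2)$$
of each cell's mass in direction $(\epsilon_1,\epsilon_2)\in\{\pm1\}^2$. Mass that would leave the map stays where it is. We consider three types of cells.

*Exceptional cells.* These lie on the boundary of the map, or have a neighborhood meeting more than two districts. There are $O(L+L^2/\ell^2)$ of them. Each contributes $O(1)$ to the error and to the noncompliant mass.

*Other cells whose neighborhood lies in one district.* Such a cell receives
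$$\Big(1+\frac w\ell\Big)\Big(1-\frac{\alpha_1}\ell\Big)\Big(1-\frac{\alpha_2}\ell\Big)=1+\frac{w'}\ell+O\Big(\frac H{\ell^2}\Big).$$
All its available destinations have the same value of $\langle w'\rangle$, so all its mass complies.

*Other cells whose neighborhood meets two districts.* There are $O(L^2/\ell)$ of them. By symmetry, suppose that $u$ is constant on the common side. The function $V_1$ is continuous across that side.

To compute the received mass, sum first over $\epsilon_2$. For fixed $\epsilon_1$, both source cells lie in one district and have the same $V_1$. Their factors $(1+\epsilon_2V_2)/2$ sum to $1+O(1/\ell)$. The remaining factors $(1+\epsilon_1V_1)/2$ also sum to $1+O(1/\ell)$. The received mass is therefore $1+O(H/\ell)$, and the error is $O(H/\ell)$.

Finally, suppose $J$ is downhill for $w'$. If $w'$ agrees on the two districts, all mass from the cell complies. Otherwise $J$ has unit flux toward the lower district, and $V_1$ is within $O(1/\ell)$ of that value. Both moves in that direction end in the lower district, so only $O(1/\ell)$ mass fails to comply.

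Summing over the three types proves both claims. ∎
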